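# Covariate-Adaptive Randomization with a Diverging Number of Covariates Is an Error-Correcting Code: Thresholds for the Loss of Blinding

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blinded trial, the baseline covariates are visible, and some treatment assignments become known or can be guessed. This paper asks whether the other assignments remain secret under covariate-adaptive randomization with $n$ units and $q$ features. For the imbalance-efficient procedure with $q\to\infty$ and $q=o(n)$, we find a phase transition. Once the hidden fraction is below a positive constant, all but $o(n)$ of the assignments can be reconstructed. This holds for every allocation ratio, every coin bias and a general class of features. For standard Gaussian features, equal allocation and the common coin probability $\rho=0.9$, disclosing a random 80% of the assignments determines almost all the others, whereas disclosing 46% does not. As $\rho\to1$, the critical disclosed fraction is asymptotic to the entropy of the coin, which is Shannon's limit. As $\rho\to1/2$, the critical hidden fraction has exact order $(\rho-1/2)^3$. The imbalance-robust procedure with exponent $\gamma$ protects blinding as well as complete randomization when $q=o(n^\gamma)$, and becomes decodable when $q=\Omega(n^\gamma)$ and $q=o(n)$.

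## 1 Introduction

Covariate-adaptive randomization (CAR) assigns each arriving unit with a probability that favors balance of the baseline covariates. The idea goes back to the biased coin of Efron (1971) and the minimization method of Pocock and Simon (1975). Ma et al. (2024) formulated it for general feature maps, and Liu et al. (2025) treated unequal allocation. Later variants remove undesirable effects on covariates outside the feature map (Zhang, 2026; Fang and Ma, 2026; Tao and Zhang, 2026b).

Recently, Tao and Zhang (2026a) let the feature dimension $q$ grow with the sample size $n$. They studied a biased coin, called imbalance-efficient CAR (IE-CAR), and a rule whose feedback is damped by the factor $(i-1)^{-\gamma}$, called imbalance-robust CAR (IR-CAR). Both improve the order of the imbalance over complete randomization (CR) when $q=o(n)$, and the rate under IR-CAR changes at $q\asymp n^\gamma$.

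The secrecy of such procedures has been studied through selection bias, the ability to guess the *next* assignment from earlier ones. There is theory for this (Blackwell and Hodges, 1957; Efron, 1971; Zhang, 2019), and there are numerical studies for minimization (Brown et al., 2005; McPherson et al., 2013). Blinding raises a different question, because an observer can also use the units enrolled *later*. Each later coin toss is a noisy check on all earlier assignments, as in a convolutional code (Elias, 1955). We know of no study of how much these checks reveal. The closest known phenomenon is perfect learning in the binary perceptron (Gardner and Derrida, 1989; Györgyi, 1990; Barbier et al., 2019). There the unknown signs are drawn independently of the data. Here they are generated from the data, and each is both an unknown and a check.

We determine when the checks suffice for reconstruction, and obtain three results. First, IE-CAR with $q\to\infty$ and $q=o(n)$ corrects a positive fraction of missing or wrong assignments. Second, for Gaussian features we locate the transition, with explicit bounds for each coin and matching asymptotics at both extremes. Third, for IR-CAR the dimension $n^\gamma$ separates full protection from reconstruction.

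Section 2 defines the problem. Sections 3 and 4 treat IE-CAR and IR-CAR, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and Notation

### 2.1 General Framework

Unit $i$ has covariates $X_i$, features $\phi_i=\phi(X_i)\in\mathbb R^q$ and assignment $T_i\in\{0,1\}$. For a target proportion $\pi\in(0,1)$, put $\Lambda_m=\sum_{i\le m}(T_i-\pi)\phi_i$. Given the covariates and the earlier assignments, unit $i$ is treated with probability
$$p_i=\ell_i(\Lambda_{i-1}^\top\phi_i),\qquad \ell_i(0)=\pi .$$

An observer knows the procedure and the ordered covariates $X=(X_1,\dots,X_n)$. The observer also sees a *leak* $V=(V_1,\dots,V_n)$. Given $(X,T)$, the $V_i$ are independent with laws $w(\cdot\mid T_i)$ on a fixed finite set. We measure what the leak conceals by
$$g=\sum_v\sqrt{w(v\mid0)\,w(v\mid1)} .$$
The main case is *partial unblinding*, in which $T_i$ is disclosed with probability $1-g$ and hidden otherwise. If instead $V_i$ is a guess from side effects that is wrong with probability $\eta$, then $g=2\sqrt{\eta(1-\eta)}$.

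The *reconstruction error* is
$$\mathrm{Err}_n=\min_{\widehat T=\widehat T(X,V)}\frac1n\sum_{i=1}^n\mathbb P(\widehat T_i\ne T_i).$$
Under CR it equals $\mathrm{Err}^{\rm CR}=\sum_v\{\pi w(v\mid1)\}\wedge\{(1-\pi)w(v\mid0)\}$, which is positive whenever $g>0$.

### 2.2 Notation

Limits are taken as $n\to\infty$, with the leak and the parameters of the procedure fixed. We write $a_n=\Omega(b_n)$ if $b_n=O(a_n)$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$, with natural logarithms. The binary entropy is $h$, and $h_2=h/\log2$. The symbol $\pi$ always means the target proportion, and $\mu=\mathbb E|\mathcal N(0,1)|=0.7978\ldots$.

## 3 Imbalance-Efficient CAR Procedures

### 3.1 Framework

For $\pi<\rho<\min\{1,2\pi\}$, IE-CAR uses $\ell_i(x)=\pi-(\rho-\pi)\operatorname{sgn}(x)$.

### 3.2 Theoretical Properties of Reconstruction Error

The positive constants $c_0$ and $C_0$ below do not depend on $n$.

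**Assumption 1.** The covariate vectors are i.i.d.

**Assumption 2.** $\mathbb E\exp(|u^\top\phi_1|/C_0)\le2$ for all unit vectors $u$, and every nonzero eigenvalue of $\mathbb E[\phi_1\phi_1^\top]$ is at least $c_0$.

**Assumption 3.** $\mathbb P(c_0q\le\|\phi_1\|^2\le C_0q)\to1$.

Assumption 2 is the sub-exponential form of the moment and eigenvalue conditions of Tao and Zhang (2026a). Some lower bound as in Assumption 3 is needed, since a unit with $\phi_i=0$ has no effect on later units. The coordinates may be dependent, skewed or discrete.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, $q\to\infty$ and $q=o(n)$. There is $c>0$, depending only on $\pi$, $c_0$ and $C_0$, such that under IE-CAR every leak with*
$$g\le c(\rho-\pi)^3$$
*has $\mathrm{Err}_n\to0$. The assignment sequence of largest posterior probability makes $o_P(n)$ errors.*

Thus adding randomness to the coin lowers the threshold but never removes it. The reason is that wrong assignments displace the imbalance vector. The displacement persists, and it eventually reverses the preferred arm for many later units. Cancelling it by further errors requires rare alignments of high-dimensional vectors.

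**Remark 3.1.** The condition $q\to\infty$ cannot be dropped. Suppose that $\phi_1$ has a fixed law with an atom, and consider partial unblinding with $g>0$. With probability bounded below, two consecutive units have equal features and opposite hidden assignments. Swapping these changes the posterior probability by a bounded factor, so $\liminf\mathrm{Err}_n>0$.

### 3.3 Location of the Threshold

**Theorem 3.2.** *Consider IE-CAR with $\pi=1/2$ and $\phi_i$ i.i.d. $\mathcal N(0,\boldsymbol I_q)$, under partial unblinding with $0<g<1$. Put $\beta=2\rho-1$. If $q\to\infty$ and $q=o(n)$, then:*

*(i) $\mathrm{Err}_n\to0$ if*
$$g\le\frac{2\beta^2\{\log2-h(\rho)\}}{1+\sqrt{1+2\beta^4}};$$

*(ii) $\mathrm{Err}_n\to0$ if $\rho\ge\rho_0$ and $1-g\ge h_2(\rho)\{1+C\sqrt{h_2(\rho)}\}$, where $\rho_0<1$ and $C$ are absolute constants;*

*(iii) $\liminf\mathrm{Err}_n>0$ if $1-g<h_2(\rho)$ or $g\ge512\beta^3$.*

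*If instead $q=\Omega(n)$, then:*

*(iv) $\liminf\mathrm{Err}_n>0$ for every $g>0$.*

Table 1 evaluates (i) and (iii) for the three coins recommended by Tao and Zhang (2026a).

**Table 1.** Bounds on the critical hidden fraction.

| $\rho$ | $\mathrm{Err}_n\to0$ | $\liminf\mathrm{Err}_n>0$ |
|---|---|---|
| 0.85 | $g\le0.119$ | $g\ge0.391$ |
| 0.90 | $g\le0.200$ | $g\ge0.532$ |
| 0.95 | $g\le0.317$ | $g\ge0.714$ |

With $\rho=0.9$, an observer who knows the entire past predicts the next assignment with accuracy 90%. An observer who is given a random 80% of the final list recovers the rest with accuracy tending to 100%.

In the setting of (i)–(iii), let $g_c$ denote either $\sup\{g:\mathrm{Err}_n\to0\}$ or $\inf\{g:\liminf\mathrm{Err}_n>0\}$. Theorems 3.1 and 3.2 together give
$$1-g_c\sim h_2(\rho)\quad(\rho\to1),\qquad\qquad g_c\asymp(\rho-1/2)^3\quad(\rho\to1/2).$$
By the first relation, a strong coin is decoded from asymptotically the fewest disclosures that its entropy permits. By the second, entropy counting gives the wrong order for a weak coin, since $1-h_2(\rho)\asymp(\rho-1/2)^2$.

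## 4 Imbalance-Robust CAR Procedures

### 4.1 Framework

IR-CAR uses $p_1=\pi$ and $\ell_i(x)=\ell\{x/(i-1)^\gamma\}$ for $i\ge2$, where $0<\gamma<1$. The function $\ell:\mathbb R\to(0,1)$ is non-increasing, with $\ell(0)=\pi$ and $\ell'(0)<0$.

### 4.2 Theoretical Properties of Reconstruction Error

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold. Under IR-CAR:*

*(i) if $q=o(n^\gamma)$, then $\mathrm{Err}_n\to\mathrm{Err}^{\rm CR}$ for every leak;*

*(ii) if $q=\Omega(n^\gamma)$ and $q=o(n)$, there is $g_0>0$ such that $\mathrm{Err}_n\to0$ for every leak with $g\le g_0$.*

In case (i), disclosing even 99% of the assignments gives no asymptotic advantage in guessing the others. This is a consequence of vanishing selection bias, which Zhang (2019) obtained for damped rules in fixed dimension. When $q\asymp n^d$ with $0<d<1$, the procedure matches CR against every leak if and only if $\gamma>d$.

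## 5 Examples

### 5.1 Discrete Covariates

Take independent factors with a bounded number of levels and level probabilities bounded below. The centered level indicators, with or without an intercept, satisfy Assumptions 1–3. Uncentered indicators are not covered, because their second moment matrix has an eigenvalue of order $q$.

### 5.2 Continuous Covariates

Let $X_i=\boldsymbol\Sigma^{1/2}\xi_i$, where $\xi_i$ has independent, standardized, uniformly sub-exponential coordinates. If the eigenvalues of $\boldsymbol\Sigma$ are bounded above and away from zero, then $\phi(X_i)=(1,X_i^\top)^\top$ satisfies the assumptions. This includes the Toeplitz Gaussian model simulated by Tao and Zhang (2026a). Theorem 3.2 describes centered Gaussian covariates balanced in the population Mahalanobis distance.

## 6 Conclusion

The dimensions $n^\gamma$ and $n$, which govern the imbalance, also govern the secrecy of the assignments. Table 2 collects the results.

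**Table 2.** Reconstruction error under partial unblinding with a small fixed $g>0$, as $q\to\infty$.

| Procedure | $q=o(n^\gamma)$ | $q=\Omega(n^\gamma)$ and $o(n)$ | $q=\Omega(n)$ |
|---|---|---|---|
| CR | $\mathrm{Err}^{\rm CR}$ | $\mathrm{Err}^{\rm CR}$ | $\mathrm{Err}^{\rm CR}$ |
| IE-CAR | $\to0$ | $\to0$ | Bounded below (Gaussian, $\pi=1/2$) |
| IR-CAR | $\to\mathrm{Err}^{\rm CR}$ | $\to0$ | Not treated |

Three questions remain. First, our estimators use the exact posterior, and we give no polynomial-time algorithm. Second, for fixed $\rho$ we have not computed $g_c$ or shown that its two definitions agree. Third, the results are asymptotic, and the size of the effect in a particular finite trial needs separate study.

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 5451–5460.

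Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.* 28, 449–460.

Brown, S., Thorpe, H., Hawkins, K. et al. (2005). Minimisation: reducing predictability for multicentre trials. *Stat. Med.* 24, 3715–3727.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

Elias, P. (1955). Coding for noisy channels. *IRE Convention Record* 3(4), 37–46.

Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization. arXiv:2602.22648.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gardner, E. and Derrida, B. (1989). Three unfinished works on the optimal storage capacity of networks. *J. Phys. A* 22, 1983–1994.

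Györgyi, G. (1990). First-order transition to perfect generalization in a neural network with binary synapses. *Phys. Rev. A* 41, 7097–7100.

Kızıldağ, E. C. and Li, S. (2026). Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591.

Liu, X., Hu, F. and Ma, W. (2025). The properties of covariate-adaptive randomization procedures with possibly unequal allocation ratio. *Ann. Appl. Stat.* 19, 907–925.

Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *JASA* 119, 151–162.

McPherson, G. C., Campbell, M. K. and Elbourne, D. R. (2013). Investigating the relationship between predictability and imbalance in minimisation. *Trials* 14, 86.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Pemantle, R. and Rosenthal, J. S. (1999). Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* 82, 143–155.

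Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31, 103–115.

Tao, Y. and Zhang, L.-X. (2026a). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

Tao, Y. and Zhang, L.-X. (2026b). An improved minimization method: eliminating shift and variance inflation while maintaining marginal balance. arXiv:2611.08378.

Zhang, L.-X. (2019). Efficient covariate-adaptive randomization with smallest selection bias in clinical trials. arXiv:1912.03636.

Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of Reconstruction for General Features

We treat any non-increasing functions $\ell_i:\mathbb R\to(0,1)$ with $\ell_i(0)=\pi$ and
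$$c_\ell\,a\,(1\wedge|x|/q)\le|\ell_i(x)-\pi|\le a,\qquad i\le n,\tag{A.1}$$
for a fixed $a\in(0,1]$. IE-CAR satisfies this with $a=\rho-\pi$ and $c_\ell=1$. IR-CAR with $q=\Omega(n^\gamma)$ satisfies it with $a=1$ and some $c_\ell>0$, where we may set $\ell_1=\ell_2$ because $\Lambda_0=0$.

In this section $q\to\infty$ and $q=o(n)$. Constants depend only on $\pi,c_0,C_0,c_\ell$, and **not on $a$**. Terms written $o(\cdot)$ or $O(\cdot)$ may depend on all fixed parameters.

Let $\mathcal F_m$ be generated by $(X_i,T_i,V_i)_{i\le m}$. Let $\phi$ be an independent copy of $\phi_1$, and let $\mathbb E_\phi$ and $\mathbb P_\phi$ integrate over it alone. All vectors below lie almost surely in the range of $\mathbb E[\phi\phi^\top]$. For $u$ in that range and any square-integrable $f$, Assumption 2 gives
$$\mathbb E\|\phi\|^k\le C_kq^{k/2},\qquad\|\mathbb E[f\phi]\|^2\le C\,\mathbb Ef^2,\qquad\mathbb P(|u^\top\phi|\ge\kappa\|u\|)\ge\delta,\tag{A.2}$$
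with constants $\kappa,\delta\in(0,1)$. The last bound is the Paley–Zygmund argument of Tao and Zhang (2026a, Lemma A.1).

A *window* is a set $\mathcal W=\{m_0,\dots,m_0+W-1\}\subset\{0,\dots,n-1\}$ with $W=\lceil Kq/a^2\rceil$. The constant $K\ge1$ is chosen in Lemma A.2. "With high probability" means with probability tending to one, uniformly in $m_0$.

**Lemma A.1.** *There is a constant $C$ such that, for each fixed $K$, with high probability $\max_{m_0\le m\le m_0+W}\|\Lambda_m\|\le Cq/a$.*

*Proof.* We use the following case of Pemantle and Rosenthal (1999, Theorem 1). Suppose that $Y_0\le0$, that the increments of $Y_m$ have conditional mean at most $-\varepsilon$ on $\{Y_m>0\}$, and that their conditional fourth moments are at most $M$. Then $\sup_m\mathbb E(Y_m^+)^2\le C(\varepsilon,M)$.

Put $r_m=(q^2+\|\Lambda_m\|^2)^{1/2}$ and $t_m=\|\Lambda_{m+1}\|^2-\|\Lambda_m\|^2$. Then $|r_{m+1}-r_m|\le|t_m|/r_m$, which has bounded conditional fourth moment. Also $r_{m+1}-r_m\le t_m/(2r_m)$. If $\|\Lambda_m\|\ge q$, then (A.1) and (A.2) give
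$$\mathbb E[t_m\mid\mathcal F_m]\le-ca\|\Lambda_m\|+Cq .$$
The cited result therefore applies to $Y_m=r_m-C'q/a$ for a large constant $C'$. Hence $\mathbb P(r_m>2C'q/a)=O(q^{-2})$, and a union bound over $O(q)$ times finishes the proof. ∎

The next lemma says that, within one window, every sizeable set of feature values is often near the boundary of the allocation rule.

**Lemma A.2.** *There are constants $K$ and $c_1>0$ with the following property. Fix $x\in(0,1]$ and $s\in\{-1,1\}$. With high probability, simultaneously for all Borel sets $B$ with $\mathbb P(\phi\in B)\ge\delta/2$,*
$$\frac1W\sum_{m\in\mathcal W}\mathbb P_\phi\big(\phi\in B,\ 0\le s\Lambda_m^\top\phi\le xq\big)\ge c_1ax .$$

*Proof.* The argument is a discrete version of Tanaka's formula. We take $s=1$, as the other case follows by negating $Z_m$ below. Put
$$u=ax,\qquad Z_m=a\Lambda_m^\top\phi/q,\qquad\Delta_m=Z_{m+1}-Z_m .$$
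Let $d_m=a^{-1}\mathbb E[(T_{m+1}-\pi)\phi_{m+1}\mid\mathcal F_m]$ and $b_m=d_m^\top\phi$. Define $v_m$ by the second of the identities
$$\mathbb E[\Delta_m\mid\mathcal F_m,\phi]=\frac{a^2}qb_m,\qquad\mathbb E[\Delta_m^2\mid\mathcal F_m,\phi]=\frac{a^2}qv_m .$$
By (A.1) and (A.2), $\|d_m\|\le C$. Thus $\mathbb E_\phi e^{|b_m|/C_1}\le2$ for a constant $C_1$.

Let $B'=B\cap\{c_0q\le\|\phi\|^2\le C_0q\}$, which has probability at least $\delta/3$ for large $n$. Since $|T_{m+1}-\pi|\ge\pi\wedge(1-\pi)$, we have $2c_2\le v_m\le C$ on $B'$ for some $c_2>0$.

On the event of Lemma A.1, $\mathbb E_\phi|Z_m|\le C$. Choose a constant $r$ such that $\mathbb P_\phi(|Z_m|>r)\le\delta/6$ on that event. Then choose $\lambda$ with
$$(c_2\lambda-C_1)\delta/6-2C_1\ge1 .\tag{A.3}$$

*The test function.* Let $\Gamma(t)=\exp\{e^{\lambda(r-t)}\}-1$, so that $-\Gamma'=\lambda(1+\Gamma)\log(1+\Gamma)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
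$$G(z)=\{1-\chi(z/u)\}\Gamma(-z)-\chi(z/u)\Gamma(z-u),\qquad F(z)=\int_0^zG .$$
Then $|G|\le C$, $|G'|\le C/u$, and $G''$ is bounded. Outside $[0,u]$ we have $G'=\lambda(1+|G|)\log(1+|G|)$, which is at least $\lambda$ when $|z|\le r$. Young's inequality gives
$$|Gb_m|\le C_1\{(1+|G|)\log(1+|G|)+e^{|b_m|/C_1}\}.$$
Consequently, on $B'$ and for all $z$,
$$G(z)b_m+\tfrac12G'(z)v_m\ge(c_2\lambda-C_1)\mathbb I\{|z|\le r\}-C_1e^{|b_m|/C_1}-\frac Cu\mathbb I\{0\le z\le u\}.\tag{A.4}$$

*The expansion.* By Taylor's formula,
$$F(Z_{m_0+W})-F(Z_{m_0})=\frac{a^2}q\sum_{m\in\mathcal W}\{G(Z_m)b_m+\tfrac12G'(Z_m)v_m\}+M_{m_0+W}+\mathcal E .\tag{A.5}$$
Here $M_m=(a/q)\sum_{j=m_0}^{m-1}G(Z_j)\eta_{j+1}^\top\phi$, with $\eta_{j+1}=(T_{j+1}-\pi)\phi_{j+1}-ad_j$. The remainder $\mathcal E$ consists of the martingale of centered second-order terms and of the third-order terms. Since $\mathbb E|\Delta_m|^k=O(q^{-k/2})$, we have $\mathbb E|\mathcal E|=O(q^{-1/2})$.

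Next,
$$\mathbb E_\phi M_{m_0+W}^2\le\frac{Ca^2}{q^2}\sum_{m\in\mathcal W}\|\eta_{m+1}\|^2+\frac{2a}q\sum_{m\in\mathcal W}\eta_{m+1}^\top\mathbb E_\phi[M_mG(Z_m)\phi].$$
As $\|\eta_{m+1}\|^2\le2\|\phi_{m+1}\|^2+C$, Chebyshev's inequality bounds the first term by $CK$ with high probability. The second is a martingale. By (A.2), its variance is $O(q^{-2})\sum_m\mathbb EM_m^2=O(q^{-1})$. So with high probability,
$$\mathbb E_\phi(|M_{m_0+W}|+|\mathcal E|)\le C\sqrt K .$$
This event does not depend on $B$.

Now integrate (A.5) over $\phi\in B'$ and divide by $a^2W/q\ge K$. By (A.3), (A.4) and $|F(z)|\le C|z|$,
$$1-\frac C{uW}\sum_{m\in\mathcal W}\mathbb P_\phi(\phi\in B',\ 0\le Z_m\le u)\le\frac C{\sqrt K}.$$
No constant here depends on $K$, $a$ or $x$. Choose $K$ so that the right side is at most $1/2$. ∎

Partition $\{0,\dots,n-1\}$ into consecutive windows, the last possibly incomplete. For $S\subset\{1,\dots,n\}$, let $T^S$ be $T$ with the entries in $S$ reversed. Its imbalance vector is $\Lambda_m-D_m$, where
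$$D_m=\sum_{i\in S,\,i\le m}(2T_i-1)\phi_i .$$
Suppressing the dependence on $S$, define
$$x_m=1\wedge\frac{\|D_m\|}q,\qquad e_m=\mathbb E_\phi\big\{\ell_{m+1}(\Lambda_m^\top\phi)-\ell_{m+1}((\Lambda_m-D_m)^\top\phi)\big\}^2 .$$
For $m$ in the window starting at $m_0$, put $\widetilde D_m=D_m-D_{m_0}$ and, with $0/0=0$,
$$\zeta_m=\frac{|D_m^\top\phi_{m+1}|}{\|D_m\|},\qquad\widetilde\zeta_m=\frac{|\widetilde D_m^\top\phi_{m+1}|}{\|\widetilde D_m\|},\qquad k_m=(1+\widetilde\zeta_m)\,\mathbb I\{m+1\in S\}.$$
Let $\theta=1/(6C_0)$ and
$$\mathcal K(S)=\sum_{m<n}(\theta k_m+e_m/2)\ \ge\ \theta|S| .$$
The posterior probability of a sequence $t$ is proportional to $\prod_i\mathbb P(T_i=t_i\mid X,T_{<i}=t_{<i})\,w(V_i\mid t_i)$. Let $L_m^S$ be the product of the first $m$ factors at $T^S$, divided by the same product at $T$.

**Lemma A.3.** *There is a constant $C_2$ such that, with probability tending to one, every $S$ with $L_n^S\ge1$ satisfies*
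$$\mathcal K(S)\le C_2g\sum_{m<n}x_m^3+o(n),$$
*where the $o(n)$ term is deterministic and does not depend on $S$.*

*Proof.* We add a potential to the Bhattacharyya union bound of coding theory (Gallager, 1968). Put $\varepsilon_n=q^{-3/2}+\mathbb P(\|\phi\|^2<c_0q)^{1/2}$, which tends to zero, and
$$\mathcal M_m=\sum_{S\subset\{1,\dots,m\}}\sqrt{L_m^S}\,\exp\Big\{-\theta qx_m+\sum_{j<m}\big(\theta k_j+e_j/2-C_2gx_j^3-C_2\varepsilon_n\big)\Big\}.$$
We show that this is a supermartingale. Each $S\subset\{1,\dots,m\}$ has two extensions at time $m+1$. For each of them we bound the $\mathcal F_m$-conditional mean of
$$\sqrt{L_{m+1}^S/L_m^S}\,\exp\{\theta k_m-\theta q(x_{m+1}-x_m)\}.$$

*Unit $m+1$ is not reversed.* The exponent vanishes. For probabilities $p,p'$,
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-(p-p')^2/2 ,$$
so the mean is at most $1-e_m/2$.

*Unit $m+1$ is reversed.* Now $D_{m+1}=D_m\pm\phi_{m+1}$. Convexity of the norm gives $q(x_{m+1}-x_m)\ge-\zeta_m$.

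Suppose further that $x_m\le1/2$ and $\|\phi_{m+1}\|^2\ge c_0q$. Put $y=c/(x_m+q^{-1/2})$, where $c\le1/2$ and $4c+c^2\le c_0$. If $\zeta_m\le y$, then
$$\|D_{m+1}\|^2\ge\|D_m\|^2-2y\|D_m\|+c_0q\ge(\|D_m\|+y)^2,$$
and $\|D_m\|+y\le q$. Therefore $q(x_{m+1}-x_m)\ge y-2\zeta_m$, whether or not $\zeta_m\le y$.

These bounds do not involve $T_{m+1}$ or $V_{m+1}$. Averaging the square root over $V_{m+1}$ produces the factor $g$. Averaging it next over $T_{m+1}$ produces a factor at most one, by Cauchy–Schwarz. Moreover,
$$e^{-\theta y}\le C(x_m^3+q^{-3/2}),\qquad\mathbb E\big[e^{4\theta\zeta_m+2\theta\widetilde\zeta_m}\mid\mathcal F_m\big]\le2 .$$
Using Cauchy–Schwarz on the event $\|\phi_{m+1}\|^2<c_0q$, we find that the mean is at most $C_2(gx_m^3+\varepsilon_n)$ for a suitable $C_2$. If $x_m>1/2$, the mean is at most $Cg\le8Cgx_m^3$, so the same bound holds.

The two means add up to at most $\exp(-e_m/2+C_2gx_m^3+C_2\varepsilon_n)$. Hence $\mathbb E\mathcal M_n\le\mathcal M_0=1$, and $\mathcal M_n\le n$ with probability tending to one. On this event each summand is at most $n$. This gives the claim, with remainder $\theta q+C_2n\varepsilon_n+\log n$. ∎

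**Proof of Theorems 3.1 and 4.1(ii).** Fix $x_0=2^{-j_0}$, and let $c_3\le1$ be a small constant chosen below. Call a complete window *good* if both of the following hold:

- the conclusion of Lemma A.2 holds for both signs at each scale $\kappa2^{-j}/3$, $0\le j\le j_0$;
- $\sum_{m\in\mathcal W}\|\phi_{m+1}\|^2\,\mathbb I\{\|\phi_{m+1}\|^2>C_0q\}\le c_3aq^2x_0^3$.

The last sum has mean $o(q^2)$. Thus only $o_P(n)$ times lie outside good windows. Goodness does not depend on $S$.

Take any $S$ and a good window in which $\max_{m\in\mathcal W}x_m=x_{m^*}\ge x_0$. Let $x$ be the power of two in $(x_{m^*}/2,x_{m^*}]$, and let $k=\sum_{m\in\mathcal W}k_m$. We claim that
$$k+\sum_{m\in\mathcal W}e_m\ge ca^3x^3W.\tag{A.6}$$
This is clear if $k>c_3aqx^3$, since $W\le2Kq/a^2$.

Otherwise let $\omega=\max_{m\in\mathcal W}\|\widetilde D_m\|$. Summing the increments of $\|\widetilde D_m\|^2$ gives
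$$\omega^2\le2\omega k+C_0qk+c_3aq^2x_0^3 .$$
Hence $\omega^2\le Cc_3aq^2x^3$. By Chebyshev's inequality, for $m\in\mathcal W$,
$$\mathbb P_\phi\{|(D_m-D_{m^*})^\top\phi|>\kappa xq/3\}\le Cc_3ax .$$

By (A.2), there is a sign $s$ for which $B=\{z:sD_{m^*}^\top z\ge\kappa xq\}$ has probability at least $\delta/2$. Apply Lemma A.2 to this set, and choose $c_3$ with $Cc_3\le c_1\kappa/6$. On average over $m\in\mathcal W$, the event
$$0\le s\Lambda_m^\top\phi\le\kappa xq/3,\qquad sD_m^\top\phi\ge2\kappa xq/3$$
then has $\mathbb P_\phi$-probability at least $c_1\kappa ax/6$. On this event $s(\Lambda_m-D_m)^\top\phi\le-\kappa xq/3$. By monotonicity and (A.1), the two allocation probabilities in $e_m$ differ by at least $c_\ell a\kappa x/3$. This proves (A.6).

Summing over the windows gives, uniformly in $S$,
$$\sum_{m<n}x_m^3\le C_3a^{-3}\mathcal K(S)+nx_0^3+o_P(n),$$
with $C_3$ independent of $x_0$. Let $S$ be the set of errors of a posterior mode, so that $L_n^S\ge1$. If $g\le a^3/(2C_2C_3)$, Lemma A.3 yields
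$$\theta|S|\le\mathcal K(S)\le2C_2nx_0^3+o_P(n).$$
As $x_0$ is arbitrary, $|S|/n\to0$ in probability, and hence in mean. ∎

## B Entropy Bounds and Proof of Theorem 4.1(i)

By Fano's inequality and the concavity of $h$,
$$H(T\mid X,V)\le n\,h(\mathrm{Err}_n).\tag{B.1}$$
Since the leak acts independently on each assignment,
$$H(T\mid X,V)=H(T\mid X)-I(T;V\mid X)\ge\sum_i\{\mathbb Eh(p_i)-I(T_i;V_i)\}.\tag{B.2}$$

**Proof of Theorem 4.1(i).** We have $|\ell(x)-\pi|\le C|x|$. Summing the expected increments of $\|\Lambda_i\|^2$ gives
$$\sum_i(i-1)^\gamma\,\mathbb E(p_i-\pi)^2\le C\sum_i\mathbb E\big|(p_i-\pi)\Lambda_{i-1}^\top\phi_i\big|\le Cnq .$$
For every $\varepsilon>0$, it follows that $n^{-1}\sum_i\mathbb E(p_i-\pi)^2\le\varepsilon+n^{-1}+Cq/(\varepsilon n)^\gamma$. So this average tends to zero.

By subadditivity of entropy and (B.2),
$$\sum_i\{H(T_i\mid V_i)-H(T_i\mid X,V)\}\le\sum_i\{H(T_i)-\mathbb Eh(p_i)\}\le\sum_i\frac{\mathbb E(p_i-\pi)^2}{\pi(1-\pi)}=o(n).$$
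Pinsker's inequality shows that $\mathbb P(T_i=1\mid X,V)-\mathbb P(T_i=1\mid V_i)$ tends to zero in $L^1$, on average over $i$. Also $\mathbb P(T_i=1)\to\pi$ on average. Hence the average Bayes error tends to $\mathrm{Err}^{\rm CR}$. ∎

Under partial unblinding, let $R_i$ indicate that $T_i$ is disclosed. The next lemma refines (B.2) by allowing a better predictor, helped by a few extra bits. Relative entropy between two probabilities refers to the Bernoulli laws.

**Lemma B.1.** *Consider partial unblinding, and fix $m<n$. Let $\xi_i$ be i.i.d. Bernoulli$(\tau)$ variables independent of the trial. Let $B_i$ be a bit determined by $(X_j,T_j,R_j,\xi_j)_{j\le i}$. For $i>m$, suppose that $\widehat p_i$ is a function of $X_{\le i}$, $T_{\le m}$ and $(V_j,\xi_j,\xi_jB_j)_{j<i}$. Then*
$$H(T\mid X,V)\ge\sum_{i>m}\{g\,\mathbb Eh(p_i)-\mathbb E\,\mathrm{KL}(p_i\|\widehat p_i)-\tau\log2\}.$$

*Proof.* Put $\mathcal C=(X,R,\xi,T_{\le m})$. Since $V$ is a function of $(T,\mathcal C)$,
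$$H(T\mid X,V)\ge H(T\mid\mathcal C,V)=\sum_{i>m}\mathbb Eh(p_i)-H(V\mid\mathcal C).$$
Given $\mathcal C$, encode $(V_i,\xi_iB_i)_{i>m}$ sequentially. Use $\widehat p_i$ for each disclosed assignment and probability $1/2$ for each extra bit. Entropy is at most cross-entropy, so
$$H(V\mid\mathcal C)\le\sum_{i>m}\big[(1-g)\,\mathbb E\{h(p_i)+\mathrm{KL}(p_i\|\widehat p_i)\}+\tau\log2\big].$$
The two displays give the claim. ∎

## C Proof of Theorem 3.2

The posterior depends on $X$ only through the features, so we take $X_i=\phi_i$. Put
$$\epsilon_i=2T_i-1,\qquad b=\beta\mu,\qquad N=\frac q{4b},\qquad\iota=\log2-h(\rho).$$
Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Until part (iv), $q\to\infty$ and $q=o(n)$.

The first lemma is a radial computation. Kızıldağ and Li (2026) use the analogous recursion for deterministic greedy signing.

**Lemma C.1.** $\mathbb E(\|\Lambda_{J-1}\|/N-1)^2\to0$.

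*Proof.* The increment of $Y_m=\|\Lambda_m\|^2-N^2$ is $\epsilon_{m+1}\Lambda_m^\top\phi_{m+1}+\|\phi_{m+1}\|^2/4$. Its conditional mean is $-b(\|\Lambda_m\|-N)$, and its conditional second moment is at most $2\|\Lambda_m\|^2+q^2$. Therefore
$$\mathbb EY_{m+1}^2-\mathbb EY_m^2\le-(q/2-4)\,\mathbb E(\|\Lambda_m\|-N)^2+4N^2+q^2 .$$
Summing, with $Y_0^2=N^4$, bounds the quantity in the lemma by $O(q/n+1/q)$. ∎

### C.1 Reduction to One Step

Draw $\epsilon'$ from the posterior, independently of $\epsilon$ given $(X,V)$, and let $\Lambda'$ be its imbalance process. The joint law $P$ of $(X,R,\epsilon,\epsilon')$ is symmetric in $\epsilon$ and $\epsilon'$, a standard fact known as the Nishimori identity. In particular, Lemma C.1 applies to $\Lambda'$. Define
$$\sigma_i=\epsilon_i\epsilon_i',\qquad Q_i=\frac{\Lambda_{i-1}^\top\Lambda'_{i-1}}{N^2},\qquad A_i=-\frac{\epsilon_i\phi_i^\top\Lambda_{i-1}}N,\qquad A_i'=-\frac{\epsilon_i'\phi_i^\top\Lambda'_{i-1}}N .$$
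Since $\epsilon'$ is a randomized estimator, $\mathrm{Err}_n\le\mathbb P(\sigma_J=-1)$.

Let $\mathcal N_r$ be the standard bivariate normal law with correlation $r$. For $Q\in[-1,1]$, define a reference law $\nu_Q^0$ of $(R,\sigma,A,A')$. Under it, $R$ is Bernoulli$(1-g)$ and independent of $(\sigma,A,A')$, which has law
$$\tfrac12(1+\beta\operatorname{sgn}z)(1+\beta\operatorname{sgn}z')\,\mathcal N_{\sigma Q}(dz,dz'),\qquad\sigma=\pm1 .$$
This describes one step of two independent runs whose imbalance vectors have length $N$ and cosine $Q$.

Call a law of $(R,\sigma,A,A')$ *admissible* if:

(a) $\sigma=1$ whenever $R=1$, and the law is symmetric in $A$ and $A'$;

(b) $R$ is Bernoulli$(1-g)$, and $A$ has density $1+\beta\operatorname{sgn}z$ with respect to $\mathcal N(0,1)$;

(c) $\mathbb E[\sigma(A+A'-2b)]=0$.

**Lemma C.2.** *Along a subsequence of any subsequence, $(Q_J,R_J,\sigma_J,A_J,A_J')$ converges in law to a limit $(Q,R,\sigma,A,A')$ with $|Q|\le1$. The conditional law $\nu_Q$ of the last four variables given $Q$ is almost surely admissible, and*
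$$\mathbb E\,\mathrm{KL}(\nu_Q\|\nu_Q^0)\le h(\rho).\tag{C.1}$$

*Proof.* Tightness and $|Q|\le1$ follow from Lemma C.1. So do bounded second moments for $A_J$ and $A'_J$. Property (a) passes to the limit. Direct expansion gives
$$2N(Q_{i+1}-Q_i)=-\sigma_i\big(A_i+A_i'-2b\|\phi_i\|^2/q\big).\tag{C.2}$$
In particular, $\mathbb E(Q_{J+1}-Q_J)^2=O(q^{-2})$. Let $\chi$ be any smooth, compactly supported function.

For (c), sum the increments of an antiderivative of $\chi$ along $Q_1,\dots,Q_{n+1}$, and multiply by $2N/n$. Taylor's formula gives
$$\mathbb E[\chi(Q_J)\,2N(Q_{J+1}-Q_J)]=O(q/n+1/q).$$
By (C.2) and uniform integrability, $\mathbb E[\chi(Q)\sigma(A+A'-2b)]=0$.

For (b), take a bounded continuous $f$. Let $\bar f$ be its mean under the product of the two laws in (b). In the filtration of $(\phi_i,R_i,\epsilon_i)$ alone, $f(R_i,A_i)-\bar f$ is a bounded martingale difference plus a remainder. By Lemma C.1, the remainder tends to zero in $L^1$ on average over $i$. Cut time into blocks of fixed length $k$, and freeze $\chi(Q_i)$ at the start of each block. This gives
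$$\big|\mathbb E[\chi(Q_J)\{f(R_J,A_J)-\bar f\}]\big|\le Ck^{-1/2}+O(k/q)+o(1).$$
Let $n\to\infty$ and then $k\to\infty$ to obtain (b).

For (C.1), let $P^0$ be the law under which $\epsilon$ and $\epsilon'$ are independent runs given $X$, and $R$ is independent of everything else. Then
$$\mathrm{KL}(P\|P^0)=I(\epsilon;\epsilon'\mid X,R)\le H(\epsilon\mid X)=\log2+(n-1)h(\rho).$$
Form a second five-tuple by drawing the first $J-1$ steps $(\phi_i,R_i,\epsilon_i,\epsilon_i')$ from $P$, and step $J$ from the transition kernel of $P^0$. By the chain rule and data processing, the relative entropy of the original five-tuple with respect to the second is at most $\mathrm{KL}(P\|P^0)/n$.

In the second five-tuple, $\phi_J$ is Gaussian and independent of the past. By Lemma C.1, it therefore converges to the law with the same $Q$-marginal and conditional law $\nu_Q^0$. Joint lower semicontinuity of relative entropy proves (C.1). ∎

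**Lemma C.3.** *Let $\nu$ be admissible, and put $\mathcal J=\mathrm{KL}(\nu\|\nu_Q^0)$.*

*(i) If $|Q|=1$ and $\mathcal J<\infty$, then $\sigma=1$ almost surely and $\mathcal J\ge h(\rho)$.*

*(ii) If $|Q|<1$, put $y=(1+|Q|)/(1-|Q|)$ and $\lambda=b^2(y-1/y)/2$. Then*
$$\mathcal J-h(\rho)\ge\iota/y-g\log(1+e^{-\lambda}).\tag{C.3}$$

*Proof.* We may assume $\mathcal J<\infty$. By (b), $\mathbb EA=b$. Together with (a) and (c), this gives
$$\mathbb E[A\mid\sigma]=\mathbb E[A'\mid\sigma]=b .\tag{C.4}$$
Let $\nu^\sigma$ be the law of $(A,A')$ given $\sigma$, and put $\mathcal D=\mathbb E\,\mathrm{KL}(\nu^\sigma\|\mathcal N_{\sigma Q})$. Since $\mathbb E\log(1+\beta\operatorname{sgn}A)=\iota$, the chain rule and convexity give
$$\mathcal J\ge\log2-H(\sigma\mid R)+\mathcal D-2\iota=h(\rho)+(\mathcal D-\iota)-H(\sigma\mid R).\tag{C.5}$$

(i) On $\{\sigma Q=-1\}$ we have $A+A'=0$, so this event is null by (C.4). Thus $\sigma$ is constant, and the constant is $1$ because $\mathbb P(R=1)>0$. Data processing gives $\mathcal D\ge\iota$, and (C.5) finishes the proof.

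(ii) Gaussian hypercontractivity (Nelson, 1973) states that
$$\int f_1(z)f_2(z')\,d\mathcal N_r\le\|f_1\|_{1+|r|}\,\|f_2\|_{1+|r|},$$
with norms taken under $\mathcal N(0,1)$. By the variational formula for relative entropy, every law $\varpi$ on $\mathbb R^2$ with marginals $\varpi_1,\varpi_2$ then satisfies
$$(1+|r|)\,\mathrm{KL}(\varpi\|\mathcal N_r)\ge\mathrm{KL}(\varpi_1\|\mathcal N(0,1))+\mathrm{KL}(\varpi_2\|\mathcal N(0,1)).$$
Apply this to $\nu^\sigma$ translated by $(-b,-b)$. By (C.4), the translation lowers the relative entropy with respect to $\mathcal N_{\sigma Q}$ by exactly $b^2/(1+\sigma Q)$. The law of $A-b$ has relative entropy $\iota-b^2/2$ with respect to $\mathcal N(0,1)$. Averaging over $\sigma$ and using convexity,
$$\mathcal D\ge\frac{2\iota-b^2}{1+|Q|}+\mathbb E\frac{b^2}{1+\sigma Q}=\iota+\frac\iota y+\lambda\,\mathbb P(\sigma Q<0).$$
Finally, $\sigma$ is constant on $\{R=1\}$. Hence
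$$H(\sigma\mid R)-\lambda\,\mathbb P(\sigma Q<0)\le g\max_t\{h(t)-\lambda t\}=g\log(1+e^{-\lambda}).$$
Substituting into (C.5) gives (C.3). ∎

### C.2 Proof of Parts (i) and (ii)

It suffices to show that $\mathcal J>h(\rho)$ for every admissible law and every $|Q|<1$. Indeed, (C.1) and Lemma C.3(i) then force $|Q|=1$ and $\sigma=1$ almost surely in every subsequential limit. Hence $\mathrm{Err}_n\le\mathbb P(\sigma_J=-1)\to0$.

**Part (i).** Put $s=y\log(1+e^{-\lambda})$, so that $s\le y\log2$. The maximum of $\lambda\log(1+e^{-\lambda})$ over $\lambda\ge0$ is $0.3163\ldots$, attained near $1.15$. This is less than $\mu^2/2=0.3183\ldots$. Since $y=2\lambda/b^2+1/y$,
$$s\le\frac1{\beta^2}+\frac{\log2}y\le\frac1{\beta^2}+\frac{(\log2)^2}s<\frac1{\beta^2}+\frac1{2s}.$$
Thus $s<(1+\sqrt{1+2\beta^4})/(2\beta^2)$. The hypothesis gives $gs<\iota$, so the right side of (C.3) is positive.

**Part (ii).** Let $\rho\ge3/4$. All constants here are absolute. By (C.3), there is $Q_1<1$ such that $\mathcal J>h(\rho)$ whenever $Q_1<|Q|<1$, for every $g$.

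Now let $|Q|\le Q_1$, and put $\alpha(Q)=\arcsin(Q)/\arcsin(1)$. Under $\nu_Q^0$,
$$\mathbb E\sigma=\beta^2\alpha(Q),\qquad\mathbb E[\sigma(A+A'-2b)]=2b\{Q-\beta^2\alpha(Q)\}.$$
Under $\nu$, we have $\sigma=1$ on $\{R=1\}$. The first identity and $|\alpha(Q)|\le|Q|$ therefore give
$$\mathcal J\ge(1-g)\log\frac2{1+\beta^2\alpha(Q)}\ge(1-g)(\log2-|Q|).$$

By strict convexity of $\alpha$ on $[0,1]$, the second mean is at least $c|Q|$ in absolute value. Under $\nu$ it is zero. The variable $\sigma(A+A'-2b)$ is sub-Gaussian under $\nu_Q^0$ with an absolute constant, so the variational formula gives $\mathcal J\ge c'Q^2$.

If $Q^2>h(\rho)/c'$, we are done. Otherwise
$$\mathcal J\ge(1-g)\big\{\log2-\sqrt{h(\rho)/c'}\big\}.$$
This exceeds $h(\rho)$ under the hypothesis, for suitable $\rho_0$ and $C$. ∎

### C.3 Proof of Parts (iii) and (iv)

By (B.1), it suffices to show that $H(T\mid X,V)=\Omega(n)$. We use the following fact for Gaussian $\phi$. The probability that two linear forms differ in sign is the angle between their coefficient vectors, as a fraction of a straight angle. Hence, for $z\ne0$,
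$$\mathbb P\{\operatorname{sgn}(z^\top\phi)\ne\operatorname{sgn}(z'^\top\phi)\}\le\|z-z'\|/\|z\| .\tag{C.6}$$

**Part (iii).** If $1-g<h_2(\rho)$, apply (B.2) with $I(T_i;V_i)\le(1-g)\log2$.

Suppose that $g\ge512\beta^3$, which forces $\beta\le1/8$. We apply Lemma B.1 with $m=0$ and $\tau=g/4$, spending the extra bits on tracking $\Lambda$. Put $\widehat\Lambda_0=0$ and $\Theta_i=\Lambda_i-\widehat\Lambda_i$. Let $B_i\in\{-1,1\}$ be the sign of $\Theta_{i-1}^\top\phi_i$, with ties broken by a fixed rule. Define
$$\widehat\Lambda_i=\widehat\Lambda_{i-1}+\tfrac12(R_i\epsilon_i+\xi_iB_i)\phi_i,\qquad\widehat p_i=\ell_i(\widehat\Lambda_{i-1}^\top\phi_i).$$
The conditional mean of $\|\Theta_i\|^2-\|\Theta_{i-1}\|^2$ is at most
$$g\beta\mu\|\Theta_{i-1}\|-\tfrac14g\mu\|\Theta_{i-1}\|+gq\le g\big(q-\mu\|\Theta_{i-1}\|/8\big).$$
Summing gives $\mathbb E\|\Theta_{J-1}\|\le8q/\mu$. By (C.6) and Lemma C.1,
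$$\mathbb P(\widehat p_J\ne p_J)\le2\,\mathbb E\|\Theta_{J-1}\|/N+o(1)\le64\beta+o(1).$$
Also $\mathrm{KL}(p_i\|\widehat p_i)\le3\beta^2$ and $h(\rho)-\frac14\log2\ge\frac12$. Lemma B.1 now gives
$$\liminf n^{-1}H(T\mid X,V)\ge g/2-192\beta^3>0 .$$

**Part (iv).** Fix $\eta_0\in(0,1/2)$ such that $k_0=\lfloor\eta_0n\rfloor\le q/25$. Let $k=\lfloor\eta n\rfloor$, with $0<\eta\le\eta_0$. For $d\ge j\to\infty$, the singular values of a standard Gaussian $d\times j$ matrix lie within $2\sqrt j$ of $\sqrt d$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13).

Apply this to the features of units $n-k-k_0+1,\dots,n-k$, projected onto a hyperplane orthogonal to $\Lambda_{n-k-k_0}$. Apply it also to the last $k$ features. With probability tending to one,
$$\|\Lambda_{n-k}\|\ge\tfrac14\sqrt{k_0q},\qquad\max_{n-k\le i\le n}\|\Lambda_i-\Lambda_{n-k}\|\le\sqrt{kq}.$$
Use Lemma B.1 with $m=n-k$, $\tau=0$ and $\widehat p_i=\ell_i(\Lambda_{n-k}^\top\phi_i)$. By (C.6),
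$$H(T\mid X,V)\ge k\big\{g\,h(\rho)-C_\rho\sqrt{\eta/\eta_0}-o(1)\big\},$$
where $C_\rho$ depends only on $\rho$. For a small fixed $\eta$, the right side is $\Omega(n)$. ∎
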